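\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\LL}{\mathcal{L}}

\title{Sharp superlinear convergence bounds for\\
conjugate gradients from a single angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the angle-based bound for the superlinear
convergence of conjugate gradients, considered by Schaerer, Szyld and Torres
[Electron.\ Trans.\ Numer.\ Anal., 58 (2023), pp.~115--135], can be improved.
For one right-hand side, we seek the best constant relating the residual to
that of the deflated comparison process, given only the sine $\gamma$ of the
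largest angle to the invariant subspace. For every symmetric positive definite
matrix and every set of simple eigenvalues whose separation parameter $\tau$
exceeds one, this constant is at least $1/(1-\tau\gamma^2)$, and it is infinite
if $\tau\gamma^2\ge1$. The lower bound is exact when the deflated eigenvalues
are extreme or consecutive. For other sets the constant is at most
$1/(1-5\tau\gamma^2)$, provided $5\tau\gamma^2<1$. For block size $s$, extreme
eigenvalues and $\tau\gamma^2<1$, we also show that the product of Ritz value
factors in the spectral-based bound is at most $(1-\tau\gamma^2)^{-s}$, however
many eigenvalues are deflated.
\end{abstract}

\section{Introduction}\label{sec:intro}
The conjugate gradient method (CG) \cite{HS} and its block version \cite{OL}
solve linear systems with an $n\times n$ symmetric positive definite (s.p.d.)
matrix $A$ and $s\ge1$ right-hand sides. Their convergence often accelerates as
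the iteration proceeds, and it is then called {\em superlinear}. The standard
explanation is {\em a posteriori}. If $k$ eigenvectors are well represented in
the Krylov subspace at step $m$, then the later residuals ${\bf R}_{m+j}$ should
be about as small as the residuals $\bar{\bf R}_j$ of a comparison process,
which starts from ${\bf R}_m$ with these eigenvectors deflated.

Schaerer, Szyld and Torres \cite{SST} study two versions of this statement side
by side. The {\em spectral-based bound} has the form
\begin{equation}\label{eq:intro-spectral}
  \|{\bf R}_{m+j}\|_{A^{-1}}\le \alpha_m\,\|\bar{\bf R}_j\|_{A^{-1}},
\end{equation}
where $\alpha_m$ is a product of $k$ factors, one for each Ritz value. For $s=1$
it is due to van der Sluis and van der Vorst \cite{SV}; see also \cite{SlS,VV}.
The {\em subspace-based bound} of Simoncini and Szyld \cite{SS} applies to any
invariant subspace and needs only one number, the sine $\gamma_m$ of the largest
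angle between that subspace and the Krylov subspace. However, it contains an
additive term. In the experiments of \cite{SST}, each bound is sometimes the
better one. This leads one to ask whether the angle alone gives a bound of the
form \eqref{eq:intro-spectral}, and with what constant.

In this paper, we answer this question for $s=1$. Fix $A$ and a set of simple
eigenvalues to be deflated. Let $C(\gamma)$ be the least constant such that
$\|r_{m+j}\|_{A^{-1}}\le C(\gamma)\|\bar r_j\|_{A^{-1}}$ for all initial
residuals and all $m,j$ with $\gamma_m\le\gamma$. We prove that
\begin{equation}\label{eq:main}
  \frac{1}{1-\tau\gamma^2}\ \le\ C(\gamma)\ \le\ \frac{1}{1-5\tau\gamma^2},
\end{equation}
where a fraction with nonpositive denominator is read as $\infty$. The parameter
$\tau\ge1$ depends only on the eigenvalues and is defined in \eqref{eq:tau}. For
the $k$ smallest eigenvalues it is
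\[
  \tau=\frac{1-\lambda_k/\lambda_n}{1-\lambda_k/\lambda_{k+1}} .
\]
The lower bound requires $\tau>1$, which holds whenever at least three distinct
eigenvalues are retained. It is an {\em equality} if the deflated eigenvalues
are {\em extreme} (the $k_1$ smallest and the $k_2$ largest, as in \cite{SST})
or {\em consecutive} (no retained eigenvalue lies between two of them). In
general, the number $5$ cannot be replaced by a number smaller than $2$. Thus
the additive term can be removed when $\gamma_m$ is below a threshold of order
$\tau^{-1/2}$, at a cost that does not grow with $k$, and it cannot be removed
above that threshold.

For every block size, extreme eigenvalues and $\tau\gamma_m^2<1$, we also prove
that
\[
  \alpha_m\le(1-\tau\gamma_m^2)^{-\min(k,s)} ,
\]
and that $\alpha_m\ge(1-\gamma_m^2)^{-1}$ if only the smallest eigenvalues are
deflated. This is a statement about the factor $\alpha_m$. We neither use nor
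assert \eqref{eq:intro-spectral} for $s>1$.

Bounds on Ritz values in terms of angles are classical. Those for general
subspaces, such as the majorization bounds of Knyazev and Argentati \cite{KA},
have one term for each angle. If only the largest angle is known, a general
subspace requires the exponent $k$ above; the exponent $s$ comes from the Krylov
structure. Kahl and Rittich \cite{KR} bound the effective condition number of
explicitly deflated CG in terms of the accuracy of the deflation subspace, and
recent work \cite{CEMMR,KS} bounds the angles {\em a priori} for random starting
blocks. These results do not concern the comparison process, and we know of no
earlier bound of the form \eqref{eq:main}.

Section~\ref{sec:prelim} contains the preliminaries. The upper and lower bounds
are proved in Section~\ref{sec:bounds}. The examples in
Section~\ref{sec:examples} show, among other things, that the new bound can be
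smaller than the subspace-based bound by an arbitrarily large factor.

Throughout, arithmetic is exact. Bold letters denote $n\times s$ blocks, and we
write $r_m$, $\bar r_j$ when $s=1$. From now on, norms and orthogonality in
$\mathbb{R}^n$ refer to $\langle u,v\rangle=u^TA^{-1}v$. Coordinates and
transposes of coordinate matrices refer to a basis of eigenvectors of $A$ that is
orthonormal for this inner product.

\section{Block CG and the comparison process}\label{sec:prelim}
In this section we fix the notation, express the two bounds in terms of
$A^{-1}$, and introduce the rational functions used in the proofs.

Let $\LL_m$ be the span of the columns of $A{\bf R}_0,\ldots,A^m{\bf R}_0$, and
let $P$ be the orthogonal projector onto $\LL_m$. The block CG residual is
${\bf R}_m=(I-P){\bf R}_0$. Let $\lambda_1\le\cdots\le\lambda_n$ be the
eigenvalues of $A$. We call $k$ of them {\em deflated}, $1\le k<n$, and the
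others {\em retained}, and we assume that no value is of both kinds. Let $\Pi_Q$
be the spectral projector of the deflated eigenvalues. The comparison process is
block CG started from $\bar{\bf R}_0=(I-\Pi_Q){\bf R}_m$. We set
\begin{equation}\label{eq:gamma}
  \gamma_m=\|(I-P)\Pi_Q\|=\|\Pi_Q(I-P)\| .
\end{equation}
In \cite{SST,SS}, $P$ is replaced in \eqref{eq:gamma} by the projector onto a
freely chosen $k$-dimensional subspace of $\LL_m$. This cannot decrease the
value, so our upper bounds hold for every such choice. If $\gamma_m<1$, the range
of $P\Pi_Q$ gives exactly \eqref{eq:gamma}.

For $s=1$, the subspace-based bound \cite[Theorem~3.1]{SST} reads
\begin{equation}\label{eq:SS}
  \|r_{m+j}\|\le\beta_j:=\min_{\deg p\le j,\ p(0)=1}
  \bigl\{\|p(A)\bar r_0\|+\gamma_m\|p(A)\Pi_Qr_m\|\bigr\}.
\end{equation}
Without the second term, the minimum is $\|\bar r_j\|$. In particular,
$\beta_j\ge\|\bar r_j\|$.

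\subsection{Passing to the inverse}
As in the theory of harmonic Ritz values \cite{PPV}, we regard $\LL_m$ as a
Krylov subspace of the self-adjoint operator $S=A^{-1}$. Since $S\LL_m$ lies in
the sum of $\LL_m$ and the range of ${\bf R}_0$,
\begin{equation}\label{eq:rank}
  \rank\,(I-P)SP\le s .
\end{equation}
The Rayleigh quotient of $S$ at $Av$ is the reciprocal of the Euclidean Rayleigh
quotient of $A$ at $v$. Hence the Ritz values $\xi_l$ of $S$ on $\LL_m$ are the
reciprocals of the usual Ritz values $\theta_l$ of $A$. If $s=1$ and
$\dim\LL_m=m$, they are distinct, and
\begin{equation}\label{eq:chi}
  r_m=\chi(S)A^mr_0,\quad \chi(z)=\prod_{l=1}^m(z-\xi_l),\qquad
  \LL_m=\{q(S)A^mr_0:\deg q<m\}.
\end{equation}

Let $\Sigma$ and $\bar\Sigma$ be the sets of reciprocals of the deflated and of
the retained eigenvalues, and let $a=\min\bar\Sigma$, $b=\max\bar\Sigma$. For
$x\in\Sigma$, let $\kappa_-(x)$ be the ratio of the largest to the smallest
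distance from $x$ to the points of $\bar\Sigma$ on its left, with
$\kappa_-(x)=1$ if there are none. Define $\kappa_+(x)$ likewise on the right.
The separation parameter is
\begin{equation}\label{eq:tau}
  \tau=\max_{x\in\Sigma}\ \kappa_-(x)\,\kappa_+(x).
\end{equation}

Suppose that the deflated eigenvalues are extreme, $k=k_1+k_2$, and that
$\dim\LL_m\ge k$. Denote their reciprocals by $x_1,\ldots,x_k$, and pair them in
order with the $k_1$ largest and the $k_2$ smallest Ritz values of $S$, which we
number $\xi_1,\ldots,\xi_k$. The spectral factor is
\begin{equation}\label{eq:alpha}
  \alpha_m=\max_{\lambda\ \mathrm{retained}}\ \prod_{i=1}^k
  \frac{\theta_i}{\lambda_{(i)}}
  \left|\frac{\lambda-\lambda_{(i)}}{\lambda-\theta_i}\right|
  =\max_{z\in\bar\Sigma}|f_0(z)|,\qquad
  f_0(z)=\prod_{i=1}^k\frac{z-x_i}{z-\xi_i},
\end{equation}
where $\lambda_{(i)}=1/x_i$. If $k_1k_2=0$, this is the factor
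$\alpha_{m,k_1,k_2}$ of \cite{SST}. If both ends are deflated, the factor in
\cite{SST} maximizes over each end separately, and is the product of two factors
of the form \eqref{eq:alpha}.

\subsection{Cauchy functions}
By a {\em Cauchy function} we mean a finite sum
\[
  G(z)=\sum_x\frac{\mu_x}{z-x},\qquad \mu_x>0,\quad\sum_x\mu_x=1,
\]
with distinct real poles $x$. We call $\mu_x$ the mass at $x$. By partial
fractions, a quotient of monic polynomials is a Cauchy function exactly when its
poles are real and simple, and it has one simple zero between any two
consecutive poles and no other zeros.

Let $X$ be a set of poles and $Y$ a set of zeros of $G$. Define a matrix
$M(G;X,Y)$, with rows indexed by $X$ and columns by $\{\infty\}\cup Y$, by
\[
  M_{x,\infty}=\sqrt{\mu_x},\qquad
  M_{x,y}=\frac{\sqrt{\mu_x}}{(y-x)\,|G'(y)|^{1/2}} .
\]
Part (a) of the next lemma is well known from the eigenvectors of arrowhead
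matrices; see, e.g., \cite{GE}.

\begin{lemma}\label{lem:M}
{\rm(a)} If $X$ and $Y$ consist of all the poles and all the zeros of $G$, then
$M(G;X,Y)$ is an orthogonal matrix.

{\rm(b)} Let $G$ and $WG$ be Cauchy functions, with $0<W\le w$ on $X$ and
$1\le W<\infty$ on $Y$. Then $\|M(WG;X,Y)\|^2\le w\,\|M(G;X,Y)\|^2$.
\end{lemma}

\begin{proof}
For distinct zeros $y,y'$ we have $\sum_x\mu_x/(y-x)=G(y)=0$,
\[
  \sum_x\frac{\mu_x}{(y-x)(y'-x)}=\frac{G(y)-G(y')}{y'-y}=0,\qquad
  \sum_x\frac{\mu_x}{(y-x)^2}=|G'(y)| .
\]
This gives (a). Passing from $G$ to $WG$ multiplies row $x$ by $W(x)^{1/2}$ and
column $y\in Y$ by $W(y)^{-1/2}$, which gives (b).
\end{proof}

\section{{\em A posteriori} bounds from a single angle}\label{sec:bounds}
We begin with extreme eigenvalues, for any block size. We then treat general
sets of eigenvalues for $s=1$, and end with the lower bound.

\subsection{The spectral factor for block CG}
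The point of the next proof is that, by \eqref{eq:rank}, the product in
\eqref{eq:alpha} is controlled by the determinant of a matrix that differs from
the identity in rank at most $s$. We denote by $\hat\gamma_m\ge\gamma_m$ the
value of \eqref{eq:gamma} when $P$ is replaced by the projector onto the Ritz
vectors of $\xi_1,\ldots,\xi_k$. This is the quantity reported in the
experiments of \cite{SST}.

\begin{theorem}\label{thm:alpha}
Let $s\ge1$, let the deflated eigenvalues be extreme, and let
$\tau\gamma_m^2<1$. Then $\dim\LL_m\ge k$, the Ritz values
$\xi_1,\ldots,\xi_k$ lie outside $[a,b]$, and
\begin{equation}\label{eq:f0}
  1\le f_0(z)\le(1-\tau\gamma_m^2)^{-\min(k,s)},\qquad z\in[a,b].
\end{equation}
In particular, $\alpha_m\le(1-\tau\gamma_m^2)^{-\min(k,s)}$. If $k_2=0$, then
also $\alpha_m\ge(1-\hat\gamma_m^2)^{-1}\ge(1-\gamma_m^2)^{-1}$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_m$, and let $\delta$ be the distance from $\Sigma$ to
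$[a,b]$, so that $\tau=1+(b-a)/\delta$. In coordinates, $S=\diag(D,\bar D)$ with
$D=\diag(x_1,\ldots,x_k)$. Let $E=[I_k,0]^T$. The matrix $N=E^TPE$ has smallest
eigenvalue $1-\gamma^2>0$. The columns of
\[
  Z=PEN^{-1}=\begin{bmatrix}I_k\\ T\end{bmatrix}
\]
are independent and lie in $\LL_m$. From $I+T^TT=Z^TZ=N^{-1}$ we get
$\|T\|^2=\gamma^2/(1-\gamma^2)$. The Ritz values $\eta_1,\ldots,\eta_k$ of $S$ on
the range of $Z$ are the eigenvalues of
\[
  H=NZ^TSZ=E^TPSPEN^{-1}=D-E^T(I-P)SPEN^{-1}.
\]
By \eqref{eq:rank}, $H-D$ has rank at most $s$.

Let $z\in[a,b]$. Then $Z^T(S-zI)Z=D-zI+K$, where $K=T^T(\bar D-zI)T$ satisfies
\begin{equation}\label{eq:K}
  \|K\|\le\delta\,\frac{(\tau-1)\gamma^2}{1-\gamma^2}<\delta .
\end{equation}
Thus $Z^T(S-zI)Z$ has the same inertia as $D-zI$. Consequently $k_1$ of the
$\eta_i$ lie to the right of $b$, and $k_2$ lie to the left of $a$. Number them
in the same order as the $x_i$. By the Courant--Fischer theorem, $\xi_i$ lies
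between $\eta_i$ and $x_i$. Hence $\xi_i\notin[a,b]$ and
\[
  1\le f_0(z)\le\frac1{|\det F|},\qquad
  F=(H-zI)(D-zI)^{-1}=N\bigl(I+K(D-zI)^{-1}\bigr).
\]
By \eqref{eq:K}, the smallest singular value of $F$ is at least
$(1-\gamma^2)-(\tau-1)\gamma^2=1-\tau\gamma^2$, and so is the modulus of each
eigenvalue of $F$. Since $F-I=(H-D)(D-zI)^{-1}$, at most $\min(k,s)$ eigenvalues
differ from one. This proves \eqref{eq:f0}.

Now let $k_2=0$. Let $U$ contain orthonormal Ritz vectors for
$\xi_1,\ldots,\xi_k$, and let $U_1=E^TU$. As $\bar D-bI\preceq0$,
\[
  0\prec\diag(\xi_i-b)=U^T(S-bI)U\preceq U_1^T(D-bI)U_1 .
\]
Taking determinants, and using $\|U_1\|\le1$, we obtain
$1/f_0(b)\le(\det U_1)^2\le\sigma_{\min}(U_1)^2=1-\hat\gamma_m^2$.
\end{proof}

\subsection{The comparison bound for CG}
We follow the idea of \cite{SV} and replace some zeros of the residual
polynomial by the deflated eigenvalues. For interior eigenvalues it is not
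enough to move one zero per eigenvalue; see Example~\ref{ex:interior}. We move up
to one more zero in each gap of $\bar\Sigma$. The next lemma carries this out in
one gap. In its application, $X$ consists of the deflated points in the gap, and
$Y$ of the zeros that are not Ritz values and therefore cannot be moved.

\begin{lemma}\label{lem:gap}
Let $G$ be a Cauchy function with smallest pole $a$ and largest pole $b$, and let
$c<d$ be poles of $G$. Let $X\ne\emptyset$ be the set of all its poles in
$(c,d)$, with total mass $\mu(X)$, and let $Y$ be a set of zeros of $G$ in
$(c,d)$. Suppose that
\[
  t(x):=\frac{(x-a)(b-x)}{(x-c)(d-x)}\le\tau\quad(x\in X),\qquad
  \|M(G;X,Y)\|^2\le g<\frac1\tau .
\]
Then there is a rational function $f$ with $f(\infty)=1$ and $f=0$ on $X$, whose
poles are simple and are zeros of $G$ in $(c,d)\setminus Y$, such that for all
real $z\notin(c,d)$,
\begin{equation}\label{eq:gap1}
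  1/f(z)\ge1-\tau g .
\end{equation}
If $\tau g\le1/4$, then for these $z$ also
\begin{equation}\label{eq:gap2}
  1/f(z)\ge1-\frac32\,\tau\mu(X)-\frac52\,\tau g\,\frac{d-c}{b-a}.
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: reduction to the gap.} Let $\pi$ be the monic polynomial whose
zeros are the $|X|+1$ zeros of $G$ in $(c,d)$. Then
\[
  G_1(z)=\frac{\pi(z)}{(z-c)(z-d)\prod_{x\in X}(z-x)}
\]
is a Cauchy function; denote its masses by $\nu_x$. Each zero $\zeta$ of $G$
outside $(c,d)$ lies between two consecutive poles. Let $\zeta'$ be the one
nearer to $(c,d)$ and $\zeta''$ the other. Then
\[
  W:=\frac{G_1}{G}=\prod_\zeta\frac{z-\zeta''}{z-\zeta}=t(z)\rho(z),\qquad
  \rho(z)=\prod_\zeta\frac{z-\zeta'}{z-\zeta}.
\]
On $(c,d)$ we have $W\ge1$ and $0<\rho\le1$, factor by factor. Hence
$\nu_x=W(x)\mu_x\le\tau\mu_x$ for $x\in X$, and Lemma~\ref{lem:M}(b) gives
\begin{equation}\label{eq:local}
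  \|M(G_1;X,Y)\|^2\le\tau g<1 .
\end{equation}
The orthogonal matrix of $G_1$ in Lemma~\ref{lem:M}(a) has only two rows outside
$X$. If $|Y|\ge2$, some unit combination of its columns indexed by
$\{\infty\}\cup Y$ would vanish in both rows, contrary to \eqref{eq:local}. Thus
$|Y|\le1$. For a point $y\in(c,d)$ to be specified, we take
\begin{equation}\label{eq:f}
  f(z)=\frac{(z-y)\prod_{x\in X}(z-x)}{\pi(z)}
      =\frac{z-y}{(z-c)(z-d)\,G_1(z)} .
\end{equation}

{\em Step 2: the case $Y=\emptyset$.} Choose
$y=(\nu_cd+\nu_dc)/(\nu_c+\nu_d)$. For $z\notin(c,d)$,
\[
  \frac1{f(z)}=\nu_c+\nu_d+\sum_{x\in X}\nu_x\frac{(z-c)(z-d)}{(z-x)(z-y)}
  \ge\nu_c+\nu_d\ge1-\tau\mu(X).
\]
Since $\mu(X)$ is the squared norm of a column of $M(G;X,Y)$, it is at most $g$.
Both bounds follow.

{\em Step 3: the case $|Y|=1$, proof of \eqref{eq:gap1}.} Let $y$ be the element
of $Y$. The factor $z-y$ cancels in \eqref{eq:f}, so the poles of $f$ are as
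required. With $h(z)=(z-c)(d-z)W(z)$, partial fractions give
\begin{equation}\label{eq:Delta}
  \Delta(z):=1-\frac1{f(z)}=\sum_{x\in X}\frac{\mu_xh(x)}{(y-x)(x-z)} .
\end{equation}
The function
$(y-z)\Delta(z)=\sum_{x\in X}\mu_xh(x)\bigl[(y-x)^{-1}+(x-z)^{-1}\bigr]$
increases on $(-\infty,c]$. Therefore $\Delta(z)\le\max\{0,\Delta(c)\}$ for
$z\le c$. The hypotheses and the definition of $f$ are invariant under reflection
of the real line, which takes care of $z\ge d$. For both bounds it thus suffices
to estimate $\Delta(c)$.

Let $\phi(x)=(d-x)/(y-x)=1+(d-y)/(y-x)$, and let $L=\sum\nu_x\phi(x)^2$, summed
over all poles of $G_1$. The vector $(\sqrt{\nu_x}\,\phi(x))_x$ is a combination
of the columns $\infty$ and $y$ of the orthogonal matrix of $G_1$, and it
vanishes at $d$. By \eqref{eq:local},
\[
  \nu_c\,\phi(c)^2\ge(1-\tau g)L .
\]
At each pole of $G_1$, either $\phi(x)\ge\phi(c)>0$ or $\phi(x)\le0$. Hence
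$L\ge\phi(c)\sum\nu_x\phi(x)=\phi(c)$, where we used $G_1(y)=0$. By \eqref{eq:f},
$1/f(c)=\nu_c\phi(c)$, and so $1/f(c)\ge1-\tau g$.

{\em Step 4: the case $|Y|=1$, proof of \eqref{eq:gap2}.} After an affine change
of variable, which leaves $M$ unchanged, we may assume $a=0$ and $b=1$. Then
$h(z)=z(1-z)\rho(z)$. Put $\ell=d-c$ and $e=d-y$. Write
$\Delta(c)=\Delta_+-\Delta_-$, where $\Delta_+\ge0$ collects the terms of
\eqref{eq:Delta} with $x<y$, and $-\Delta_-\le0$ those with $x>y$. Set
\[
  w_x=\frac{e\,h(y)}{(y-x)^2},\qquad \Lambda=\sum_{x\in X}\mu_xw_x .
\]

We first bound $\Delta_+$ in terms of $\Lambda$. By interlacing, $\rho(z)/(z-y)$
is a Cauchy function. It has mass $\rho(y)$ at $y$, and its other poles lie
outside $(c,d)$. For $c<x<y$ it follows that
\[
  \frac{\rho(x)}{y-x}\le\frac{\rho(y)}{y-x}+\frac{1-\rho(y)}{d-x}.
\]
Hence, for $x\in X$ with $x<y$,
\[
  \frac{h(x)}{(y-x)(x-c)}=t(x)\rho(x)\frac{d-x}{y-x}\le\tau(1+v_x),\qquad
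  v_x=\frac{e\,\rho(y)}{y-x}.
\]
We have $(1-y)v_x\le w_x$ because $y-x\le y$, and $(yv_x)^2\le w_x$ because
$y\rho(y)e\le1-y$. Thus $1+v_x\le1+w_x+\sqrt{w_x}\le\frac32(1+w_x)$, and
\begin{equation}\label{eq:plus}
  \Delta_+\le\tfrac32\,\tau\bigl(\mu(X)+\Lambda\bigr).
\end{equation}

We next bound $\Lambda$. The function
\[
  \frac{h(z)}{d-z}=z\prod_{\zeta<c}\frac{z-\zeta'}{z-\zeta}
                    \prod_{\zeta>d}\frac{z-\zeta''}{z-\zeta}
\]
is a product of positive increasing factors on $(c,d)$. By symmetry,
$h(z)/(z-c)$ decreases there. So $h(x)-h(y)$ is at most $h(x)(y-x)/(d-x)$ for
$x<y$, and at most $h(x)(x-y)/(x-c)$ for $x>y$. In both cases,
\begin{equation}\label{eq:h}
  e\,\frac{h(x)-h(y)}{(y-x)^2}\le\ell\,\frac{h(x)}{|y-x|\,(x-c)} .
\end{equation}
From \eqref{eq:f}, $G(z)=(y-z)/(f(z)h(z))$, so that $|G'(y)|=1/(f(y)h(y))$.
Column $y$ of $M(G;X,Y)$ has squared norm at most $g$. Together with
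\eqref{eq:Delta} at $z=y$ and \eqref{eq:h}, this gives
\[
  \Lambda\le\frac{ge}{f(y)}
  =g\Bigl(e+\sum_{x\in X}\frac{\mu_x\,e\,h(x)}{(y-x)^2}\Bigr)
  \le g\Lambda+g\ell\,(1+\Delta_++\Delta_-).
\]
Since $\tau\ge1$, we have $g\le1/4$, and hence
$\Lambda\le\frac43g\ell(1+\Delta_++\Delta_-)$. Inserting this in \eqref{eq:plus}
yields
\[
  \Delta(c)+\Delta_-\le\tfrac32\,\tau\mu(X)
  +2\tau g\ell\,\bigl(1+\Delta(c)+2\Delta_-\bigr).
\]
As $4\tau g\ell\le1$, the terms with $\Delta_-$ can be dropped. By Step~3,
$1+\Delta(c)\le5/4$, and \eqref{eq:gap2} follows.
\end{proof}

We can now prove the upper bounds announced in the introduction.

\begin{theorem}\label{thm:upper}
Let $s=1$ and let the deflated eigenvalues be simple. If they are extreme or
consecutive, and $\tau\gamma_m^2<1$, then
\begin{equation}\label{eq:upper1}
  \|r_{m+j}\|\le\frac{\|\bar r_j\|}{1-\tau\gamma_m^2},\qquad j\ge0 .
\end{equation}
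If they are arbitrary, and $5\tau\gamma_m^2<1$, then
\begin{equation}\label{eq:upper5}
  \|r_{m+j}\|\le\frac{\|\bar r_j\|}{1-5\tau\gamma_m^2},\qquad j\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a polynomial $p$ with $\deg p\le j$ and $p(0)=1$. It suffices to prove the
bounds with $\|p(A)\bar r_0\|$ in place of $\|\bar r_j\|$. We may assume
$r_{m+j}\ne0$. Then $r_0,Ar_0,\ldots,A^{m+j}r_0$ are independent, so $r_m$,
$r_{m+j}$ and $\gamma_m$ vary continuously under small changes of $r_0$.

The component of $r_m$ in a given eigenspace is a rational function of $r_0$. It
is not identically zero: if $r_0$ has components in exactly $m+1$ eigenspaces,
then so has $r_m$, by strict interlacing of the Ritz values. By density and
continuity we may therefore assume that $r_m$ has a nonzero component in every
eigenspace.

Let $r=r_m/\|r_m\|$. Then $G(z)=\langle r,(zI-S)^{-1}r\rangle$ is a Cauchy
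function with poles $\Sigma\cup\bar\Sigma$. By \eqref{eq:chi}, no $\xi_l$ is a
pole, and
\begin{equation}\label{eq:basis}
  \LL_m=\operatorname{span}\{(\xi_lI-S)^{-1}r:\ 1\le l\le m\}.
\end{equation}
Since $r\perp\LL_m$, each $\xi_l$ is a zero of $G$. Let $Y$ be the set of the
other zeros. By Lemma~\ref{lem:M}(a), the vectors $r$ and
$|G'(y)|^{-1/2}(yI-S)^{-1}r$, $y\in Y$, are orthonormal and orthogonal to
$\LL_m$. Up to the signs of the rows, their deflated coordinates are the columns
of $M(G;\Sigma,Y)$. By \eqref{eq:gamma},
\begin{equation}\label{eq:Mgamma}
  \|M(G;\Sigma,Y)\|\le\gamma_m .
\end{equation}

Suppose that $f$ is a rational function with $f(\infty)=1$ and $f=0$ on $\Sigma$,
whose poles are simple and lie among the $\xi_l$. By partial fractions and
\eqref{eq:basis}, $f(S)r_m\in r_0+\LL_m$. Hence $p(A)f(S)r_m\in r_0+\LL_{m+j}$,
and the optimality of CG gives
\begin{equation}\label{eq:transfer}
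  \|r_{m+j}\|\le\|f(S)p(A)\bar r_0\|
  \le\max_{\bar\Sigma}|f|\ \|p(A)\bar r_0\| .
\end{equation}
For extreme eigenvalues, take $f=f_0$ and use Theorem~\ref{thm:alpha}. For
consecutive eigenvalues that are not extreme, $\Sigma$ lies between two
consecutive points $c<d$ of $\bar\Sigma$. Take $f$ from Lemma~\ref{lem:gap},
applied to $\Sigma$, $Y\cap(c,d)$ and $g=\gamma_m^2$. This proves
\eqref{eq:upper1}.

In the general case, we first apply Theorem~\ref{thm:alpha} with only the points
of $\Sigma$ outside $[a,b]$ deflated. This does not change $[a,b]$, and it
increases neither $\tau$ nor $\gamma_m$. We obtain a function $f_0$ with
$1\le f_0\le(1-\tau\gamma_m^2)^{-1}$ on $[a,b]$. If there are no such points, let
$f_0=1$. Outside $[a,b]$, $G$ has as many zeros as poles, so these zeros are
exactly the poles of $f_0$. Therefore $Y\subset(a,b)$, and $\tilde G=f_0G$ is the
Cauchy function whose zeros and poles are those of $G$ in $[a,b]$. By
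\eqref{eq:Mgamma} and Lemma~\ref{lem:M}(b),
\[
  \|M(\tilde G;\Sigma\cap(a,b),Y)\|^2\le g:=\frac{\gamma_m^2}{1-\tau\gamma_m^2},
  \qquad \tau g<\frac14 .
\]

Now apply Lemma~\ref{lem:gap} to $\tilde G$ in each gap between consecutive
points of $\bar\Sigma$ that meets $\Sigma$. The relevant matrices are submatrices
of the one just bounded. Let $f_1,\ldots,f_q$ be the resulting functions. The
masses of $\tilde G$ on $\Sigma\cap(a,b)$ add up to at most $g$, and the lengths
of the gaps add up to at most $b-a$. We use \eqref{eq:gap2} and the inequality
$\prod(1-u_i)\ge1-\sum u_i$ for $u_i\in[0,1]$. For $f=f_0f_1\cdots f_q$ they
give
\[
  \frac1f\ge(1-\tau\gamma_m^2)(1-4\tau g)=1-5\tau\gamma_m^2
  \quad\text{on }\bar\Sigma .
\]
The bound \eqref{eq:upper5} follows from \eqref{eq:transfer}.
\end{proof}

The assumption $s=1$ enters through \eqref{eq:basis}, which divides the residual
polynomial by a scalar linear factor. For $s>1$, a Ritz value makes the residual
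matrix polynomial singular but in general not zero, and this division is not
available. The same division occurs in the proof of \cite[Theorem~3.4]{SST},
which is why we do not rely on that theorem for $s>1$.

\subsection{The lower bound}
In this subsection $s=1$, the matrix $A$ is fixed, and the deflated eigenvalues
are simple. For each $x\in\Sigma\cup\bar\Sigma$ we fix a unit eigenvector $e_x$
of $S$. We add to the initial residual a few components that are too small to
affect step $m$, but that dominate at step $m+j$. Their weights come from a
divided difference, as in Greenbaum's proof that the minimax bound for CG is
attained \cite{Gr}.

\begin{lemma}\label{lem:lower}
Let $J$ and $V$ be disjoint subsets of $\bar\Sigma$ with $|J|=j$ and
$|V|=m-k+1$, where $k\le m<k+j$. Let $r_0^*$ be a combination of the $e_x$,
$x\in\Sigma\cup J$, with nonzero coefficients. Let $\chi$ and $\gamma_*$ be its
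polynomial \eqref{eq:chi} and its value of \eqref{eq:gamma} at step $m$, and
suppose that $\chi$ has no zero in $V$. Then $C(\gamma)\ge1/\sigma$ for every
$\gamma>\gamma_*$, where
\[
  \sigma=\sum_{v\in V}\Bigl|\operatorname*{Res}_{z=v}
  \frac{\chi(z)}{\prod_{x\in\Sigma\cup V}(z-x)}\Bigr| .
\]
\end{lemma}

\begin{proof}
The set $\Omega=\Sigma\cup J\cup V$ has $m+j+1$ points. Put
\[
  c_x=\prod_{x'\in\Omega\setminus\{x\}}(x-x')^{-1},\qquad
  \psi(z)=\prod_{x\in J}(z-x),
\]
so that $\sigma=\sum_{v\in V}|c_v\psi(v)\chi(v)|$. For $\varepsilon>0$, define
$r_0$ by
\[
  A^{m+j}r_0=A^{m+j}r_0^*+\varepsilon\sum_{v\in V}\omega_ve_v,\qquad
  \omega_v^2=\frac{|c_v|}{|\psi(v)\chi(v)|}.
\]
Since $\dim\LL_m=m$ for $r_0^*$, the polynomial $\chi_\varepsilon$ and the value
$\gamma_m$ belonging to $r_0$ tend to $\chi$ and $\gamma_*$ as $\varepsilon\to0$.

We have $r_{m+j}=q(S)A^{m+j}r_0$ with $q$ monic of degree $m+j$. Its divided
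difference on $\Omega$ is $\sum_{x\in\Omega}c_xq(x)=1$. The Cauchy--Schwarz
inequality gives
\[
  \|r_{m+j}\|^{-2}\le\varepsilon^{-2}\sum_{v\in V}\frac{c_v^2}{\omega_v^2}+O(1)
  =\varepsilon^{-2}\sigma+O(1).
\]
On the other hand, $A^j\psi(S)$ is a polynomial in $A$ of degree $j$ with constant
term one. Therefore
\[
  \|\bar r_j\|^2\le\|A^j\psi(S)\bar r_0\|^2
  =\varepsilon^2\sum_{v\in V}\omega_v^2\,\psi(v)^2\chi_\varepsilon(v)^2
  =\varepsilon^2(\sigma+o(1)).
\]
The result follows by letting $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $A$ be any s.p.d.\ matrix, let the deflated eigenvalues be simple, and let
$\tau>1$ and $0<\gamma<1$. Then $C(\gamma)\ge1/(1-\tau\gamma^2)$ if
$\tau\gamma^2<1$, and $C(\gamma)=\infty$ otherwise. In particular, for extreme or
consecutive eigenvalues and $\tau\gamma^2<1$,
\[
  C(\gamma)=\frac1{1-\tau\gamma^2}.
\]
\end{theorem}

\begin{proof}
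Let the maximum in \eqref{eq:tau} be attained at $x_0$. On each side of $x_0$ on
which $\kappa_\pm(x_0)>1$, put the nearest point of $\bar\Sigma$ into $V$ and the
farthest into $J$. Then $j=|J|=|V|$ is $1$ or $2$. The monic polynomials $\psi$
and $\varphi$ with zero sets $J$ and $V$ satisfy $\psi(x_0)=\tau\varphi(x_0)$.

Fix $0<\gamma_*<\min\{\gamma,\tau^{-1/2}\}$. Let $\pi$ be the monic polynomial
with zeros $x_0+(\tau\gamma_*^2)^{1/j}(v-x_0)$, $v\in V$. Then
$\pi(x_0)=\tau\gamma_*^2\varphi(x_0)$. By interlacing,
\[
  G_0(z)=\frac{\pi(z)}{(z-x_0)\psi(z)}\qquad\text{and}\qquad
  \frac{\psi(z)}{\varphi(z)}\,G_0(z)=\frac{\pi(z)}{(z-x_0)\varphi(z)}
\]
are Cauchy functions. Their masses at $x_0$ are $\gamma_*^2$ and
$\tau\gamma_*^2$, respectively.

In $G_0$, move a small mass $\delta>0$ from $x_0$ to each of the other points of
$\Sigma$. This gives a Cauchy function $G_\delta$ with poles $\Sigma\cup J$ and
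masses $\mu_x$. Its numerator $\chi$ has degree $m=k+j-1$. Define
\[
  r=\sum_{x\in\Sigma\cup J}\sqrt{\mu_x}\,e_x,\qquad
  r_0^*=A^{-m}\sum_{x\in\Sigma\cup J}\frac{\sqrt{\mu_x}}{\chi(x)}\,e_x .
\]
The space $\LL_m$ of $r_0^*$ is spanned by the vectors
$\sum_x\sqrt{\mu_x}\,e_x/(\xi-x)$, where $\xi$ runs over the zeros of $\chi$. By
Lemma~\ref{lem:M}(a), it is the orthogonal complement of $r$ in the span of the
$e_x$, $x\in\Sigma\cup J$. Also $r=\chi(S)A^mr_0^*\in r_0^*+\LL_m$. Hence $r$ is
the $m$th residual, $\chi$ is the polynomial \eqref{eq:chi}, and the value of
\eqref{eq:gamma} is $\|\Pi_Qr\|=\gamma_*$.

The rational function in Lemma~\ref{lem:lower} is $\psi G_\delta/\varphi$. As
$\delta\to0$, its residues at the points of $V$ tend to those of
$\psi G_0/\varphi$, which are positive and add up to $1-\tau\gamma_*^2$. So the
lemma applies for small $\delta$, and $C(\gamma)\ge1/(1-\tau\gamma_*^2)$. Now let
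$\gamma_*$ increase to $\min\{\gamma,\tau^{-1/2}\}$. The last assertion follows
from Theorem~\ref{thm:upper}.
\end{proof}

\section{Examples}\label{sec:examples}
We first compare the new bound with the two earlier ones. We then examine the
exponent in Theorem~\ref{thm:alpha} and the constant $5$ in
Theorem~\ref{thm:upper}, and finally return to data published in \cite{SST}.

\begin{example}\label{ex:stall}
The subspace-based bound can stagnate for arbitrarily many steps while CG
converges arbitrarily fast. Fix $\gamma,\varepsilon\in(0,1)$ and an integer
$j_0$. Let $A$ have a small deflated eigenvalue $\lambda_1$ and $j_0+1$ fixed
distinct eigenvalues in $[1,1+\varepsilon]$. Take $m=s=1$ and
\[
  Ar_0=\sqrt{1-\gamma^2}\,e_1+\gamma w,
\]
where $e_1$ is the unit eigenvector of $\lambda_1$, and $w\perp e_1$ is a unit
vector whose other coordinates are equal. Then $\gamma_1=\gamma$. As
$\lambda_1\to0$, we have $\tau\to1$ and $\lambda_1\xi_1\to1-\gamma^2$. Since
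$r_1=(S-\xi_1I)Ar_0$, the coordinates of $r_1/\|r_1\|$ tend to those of
$\gamma e_1-\sqrt{1-\gamma^2}\,w$.

For $j\le j_0$, a minimizer $p$ in \eqref{eq:SS} satisfies
$\|p(A)\bar r_0\|\le\beta_0\le2\|r_1\|$. It is thus bounded at $j_0+1$ fixed
points. Hence its coefficients are bounded, and $p(\lambda_1)\to1$. For the
comparison process we can use the polynomial $(1-\lambda)^j$. Altogether,
\[
  \liminf_{\lambda_1\to0}\frac{\beta_j}{\|r_1\|}\ge\gamma^2,
  \qquad\text{whereas}\qquad
  \frac{\|r_{1+j}\|}{\|r_1\|}\le\frac{\varepsilon^j}{1-\tau\gamma^2}
\]
by \eqref{eq:upper1}. In the other direction, $\beta_j\ge\|\bar r_j\|$, so
\eqref{eq:upper1} never exceeds \eqref{eq:SS} by more than the factor
$1/(1-\tau\gamma_m^2)$.
\end{example}

\begin{example}\label{ex:interior}
For an interior eigenvalue, the new constant can also be smaller than the one
obtained from a Ritz value. Let $S=2I+\diag(-1,-d,0,d,1)$ with $0<\gamma<d<1$,
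and let $\Sigma=\{2\}$, so that $\tau=d^{-2}$. Take $s=1$, $m=2$ and
\[
  A^2r_0=\bigl(\gamma/\sqrt2,\ 0,\ \sqrt{1-\gamma^2},\ 0,\ \gamma/\sqrt2\bigr)^T .
\]
Then $\gamma_2=\gamma$, and the Ritz values of $S$ are $2\pm\gamma$. Replacing
either one by the eigenvalue, in the manner of \cite{SV,VV}, gives the factor
$1/(1-\gamma/d)$. Theorem~\ref{thm:upper} gives $1/(1-\gamma^2/d^2)$.
\end{example}

\begin{example}\label{ex:block}
The upper bound on $\alpha_m$ is attained for every block size. Let $k=s$, $m=1$
and $S=\diag(xI_s,b,aI_s)$ with $x>b>a>0$. Let
\[
  A{\bf R}_0=\bigl[\sqrt{1-\gamma^2}\,I_s,\ 0,\ \gamma I_s\bigr]^T,\qquad
  \tau\gamma^2<1,\qquad \tau=\frac{x-a}{x-b}.
\]
Then $\gamma_1=\gamma$, every Ritz value of $S$ equals $x-\gamma^2(x-a)$, and
$\alpha_1=f_0(b)=(1-\tau\gamma^2)^{-s}$. The example also shows that a general
$k$-dimensional subspace requires the exponent $k$.
\end{example}

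\begin{example}\label{ex:two}
The number $5$ in \eqref{eq:upper5} cannot be replaced by any $c<2$. Let
\[
  S=I+\diag(-\delta',0,\delta^3,1,\delta^{-1}),\qquad
  \Sigma=\{1+\delta^3,\ 1+\delta^{-1}\},
\]
with small $\delta,\delta'>0$. Letting first $\delta'\to0$ and then $\delta\to0$,
we have $\tau\to1$. Fix $t>0$, and take $m=2$ and
$A^2r_0^*=(0,t,1,t\delta^2,\delta^3)^T$. Lagrange interpolation on $\Sigma$ gives
a basis of $\LL_2$ whose deflated coordinates form the identity matrix, and whose
coordinates at the points $1$ and $2$ form
\[
  T=\frac{t}{1-\delta^4}
  \begin{bmatrix}1&-\delta\\ \delta^2(1-\delta)&1-\delta^3\end{bmatrix}.
\]
Since $T\to tI$, we get $\gamma_*^2\to t^2/(1+t^2)$. If $u^T$ is the second row
of $T$, then
\[
  \chi(1)=\frac{\det\bigl(\diag(\delta^3,\delta^{-1})+uu^T\bigr)}{\det(I+T^TT)}
         =\frac{\delta^2\,(1+O(\delta))}{(1+t^2)^2}.
\]
Apply Lemma~\ref{lem:lower} with $J=\{1,2\}$ and $V=\{1-\delta'\}$. In the same
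limit, $\sigma\to(1+t^2)^{-2}$. Thus a bound $C(\gamma)\le1/(1-c\tau\gamma^2)$
valid for all matrices implies $(1-\gamma^2)^2\ge1-c\gamma^2$ for all small
$\gamma$, and hence $c\ge2$.
\end{example}

\begin{example}\label{ex:data}
In \cite[Example~4.2]{SST}, $s=1$, $k_1=4$, $k_2=0$, $\lambda_4=0.4$,
$\lambda_5=5$ and $\lambda_n=100$. Hence $\tau=249/230$. The table shows the
values of $\hat\gamma_m$ and $\alpha_m$ reported there, with the bounds of
Theorem~\ref{thm:alpha} evaluated at $\hat\gamma_m$. The last column uses the
exponent $k$ in place of $s$.
\[
\begin{array}{c|c|ccc|c}
 m&\hat\gamma_m&(1-\hat\gamma_m^2)^{-1}&\alpha_m&(1-\tau\hat\gamma_m^2)^{-1}
  &(1-\tau\hat\gamma_m^2)^{-4}\\ \hline
 44&0.88939&4.785&5.3865&6.962&2349\\
 45&0.75256&2.306&2.4021&2.585&44.6\\
 46&0.55404&1.443&1.4633&1.498&5.03
\end{array}
\]
At $m=46$, one angle determines the product of four Ritz value factors to within
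four percent.
\end{example}

\section{Conclusions}
For one right-hand side, simple deflated eigenvalues and $\tau>1$, we determined
how much one angle says about the comparison between CG and its deflated
counterpart. For extreme or consecutive eigenvalues, the best constant is
$1/(1-\tau\gamma^2)$ for every matrix, and no finite constant exists once
$\tau\gamma^2\ge1$. For arbitrary sets, the best constant lies between this value
and the one with $5\tau$ in place of $\tau$. The smallest universal multiple of
$\tau$ is between $2$ and $5$; we have not determined it.

For block CG, extreme eigenvalues and $\tau\gamma_m^2<1$, we showed that the
spectral factor is bounded in terms of the angle with an exponent no larger than
the block size. The two quantities compared in \cite{SST} therefore carry nearly
the same information when $s$ and $\tau$ are moderate and the smallest
eigenvalues are deflated, even if there are many of them.

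\begin{thebibliography}{99}
\bibitem{CEMMR} T.~Chen, E.~N.~Epperly, R.~A.~Meyer, C.~Musco, and A.~Rao,
{\em Does block size matter in randomized block Krylov low-rank approximation?},
arXiv:2508.06486, 2025.

\bibitem{Gr} A.~Greenbaum, {\em Comparison of splittings used with the conjugate
gradient algorithm}, Numer.\ Math., 33 (1979), pp.~181--193.

\bibitem{GE} M.~Gu and S.~C.~Eisenstat, {\em A divide-and-conquer algorithm for
the symmetric tridiagonal eigenproblem}, SIAM J.\ Matrix Anal.\ Appl., 16 (1995),
pp.~172--191.

\bibitem{HS} M.~R.~Hestenes and E.~Stiefel, {\em Methods of conjugate gradients
for solving linear systems}, J.\ Res.\ Nat.\ Bur.\ Standards, 49 (1952),
pp.~409--436.

\bibitem{KR} K.~Kahl and H.~Rittich, {\em The deflated conjugate gradient method:
convergence, perturbation and accuracy}, Linear Algebra Appl., 515 (2017),
pp.~111--129.

\bibitem{KA} A.~V.~Knyazev and M.~E.~Argentati, {\em Rayleigh--Ritz majorization
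error bounds with applications to FEM}, SIAM J.\ Matrix Anal.\ Appl., 31 (2010),
pp.~1521--1537.

\bibitem{KS} D.~Kressner and N.~Shao, {\em Sharp bounds for cluster robustness of
randomized small-block Lanczos methods}, arXiv:2612.20030, 2026.

\bibitem{OL} D.~P.~O'Leary, {\em The block conjugate gradient algorithm and
related methods}, Linear Algebra Appl., 29 (1980), pp.~293--322.

\bibitem{PPV} C.~C.~Paige, B.~N.~Parlett, and H.~A.~van der Vorst, {\em
Approximate solutions and eigenvalue bounds from Krylov subspaces}, Numer.\
Linear Algebra Appl., 2 (1995), pp.~115--133.

\bibitem{SST} C.~E.~Schaerer, D.~B.~Szyld, and P.~J.~Torres, {\em A posteriori
superlinear convergence bounds for block conjugate gradient}, Electron.\ Trans.\
Numer.\ Anal., 58 (2023), pp.~115--135. Statements, numbering and data are quoted
from arXiv:2107.10320.

\bibitem{SS} V.~Simoncini and D.~B.~Szyld, {\em On the occurrence of superlinear
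convergence of exact and inexact Krylov subspace methods}, SIAM Rev., 47 (2005),
pp.~247--272.

\bibitem{SlS} G.~L.~G.~Sleijpen and A.~van der Sluis, {\em Further results on the
convergence behavior of conjugate-gradients and Ritz values}, Linear Algebra
Appl., 246 (1996), pp.~233--278.

\bibitem{SV} A.~van der Sluis and H.~A.~van der Vorst, {\em The rate of
convergence of conjugate gradients}, Numer.\ Math., 48 (1986), pp.~543--560.

\bibitem{VV} H.~A.~van der Vorst and C.~Vuik, {\em The superlinear convergence
behaviour of GMRES}, J.\ Comput.\ Appl.\ Math., 48 (1993), pp.~327--341.
\end{thebibliography}

\end{document}
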